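# ADAPTING WITHOUT CONCAVITY: DEBT–MOTION GEOMETRY FOR ARBITRARY ACTION SETS AND MOVING OCCUPANCIES

Claude

*Autonomous unpublished manuscript*

## Abstract

When the environment shifts, a frozen representation recovers part of the available control value and loses the rest. Anonymous (2027) identified both parts through a curvature-weighted projection, obtaining $\Omega=\Gamma_\phi+\Lambda_\phi$ for strongly concave action values, interior optima, and a fixed history law. We prove this law for arbitrary compact action sets, nonconcave action values, discontinuous optimal policies, and history laws that move with the shift. Concavity is replaced by a twist condition, and the projection is taken under a measure built from the variation of the nominal policy. The concave setting reduces exactly to a special case, under weaker smoothness and moment assumptions. We require three-way ties to have zero surface measure and prove that this requirement is necessary. For finite-horizon control with continuous transition densities, the stagewise laws add up without the compatibility and occupancy hypotheses used previously. Our remainders are $o(|\delta|^2)$, which cannot be improved under these assumptions.

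## 1 Introduction

How much does a controller lose after a small shift if its representation was sufficient before the shift? Anonymous (2027, Theorem 2) answer by differentiating the optimal action and projecting the derivative onto functions of the code. Many optimal actions, however, switch or saturate. Their own binary motivating example lies outside their theorem for this reason.

Consider an actuator with a minimum thrust and a cap, $\mathcal A=\{0\}\cup[1,2]$, and reward $(X+\delta U)a-a^2/2$. The code keeps $X$, which has a continuous compactly supported density $p$, and discards an independent fair sign $U$. The value lost to compression is
$$\tfrac12\{\mathbb P(1<X<2)+p(\tfrac12)\}\,\delta^2+o(\delta^2).$$
The pointwise action derivative accounts only for the first term. The second comes from the switch at $X=1/2$, an event of probability zero. For other action sets the whole loss is of a third kind, with neither a switch nor a nonzero pointwise derivative (Appendix B.3).

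One mechanism explains all three: *to first order, every near-optimal policy is the nominal policy evaluated at a displaced state*. A raw controller chooses the displacement from the full history, and an encoded controller chooses it from the code. Both pay the same quadratic price, so their value difference is a projection residual.

Theorem 2 proves the resulting law, and Theorem 4 shows that its condition on ties is exact. Theorem 6 extends the law to sequential control, where a lossy code need not admit any Bellman equation.

## 2 Representations and Twisted Action Values

Let $\mathcal A\subset\mathbb R^m$ be nonempty and compact. A history is $W=(X,U)$, where $X\in\mathbb R^k$ and $U$ lies in a standard Borel space with a finite measure $\nu$. Under the shift $\delta\in\mathbb R^d$, its law is $p_\delta(x,u)\,dx\,\nu(du)$. Write $p=p_0$, let $B_r$ be the open ball of radius $r$ in $\mathbb R^k$, and scale $X$ so that $p_\delta$ vanishes outside $B_1$. All maps are Borel.

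The code is $C=\phi(W)=(X,S(U))$, for any map $S$ into a standard Borel space. It is nominally sufficient: a rule $a_0(x,S(u))$ maximizes the action value $Q_0(x,u,\cdot)$ for all $u$ and $|x|\le3$. The nominal gap is
$$\Delta(x,u,a)=Q_0(x,u,a_0)-Q_0(x,u,a)\ge0.$$
It need not be a function of the code.

Let $V^\star_\delta$, $V^\star_{\delta,\phi}$, and $V_\delta^{\pi_0}$ be the expectations of $Q_\delta$ under the best raw rule, the best encoded rule, and $a_0$. The last is assumed finite, and the optimal rules know $\delta$. Following Anonymous (2027), the *debt* is $\alpha_\phi(\delta)=V_\delta^\star-V^\star_{\delta,\phi}$ and the *motion* is $V^\star_{\delta,\phi}-V^{\pi_0}_\delta$.

Let $\operatorname{Tan}(a)$ be the span of all limits of $(b_j-a_j)/|b_j-a_j|$, where $a_j\ne b_j$ in $\mathcal A$ both tend to $a$. It is $\{0\}$ at an isolated action. We write $\operatorname{Lip}$ for the Lipschitz constant in $a\in\mathcal A$, $\|\cdot\|_\infty$ for the essential supremum in $x$, and $\mathcal H^{k-1}$ for Hausdorff measure.

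**Assumption 1 (Twisted control).** *Conditions (i)–(iv) hold for every $u$ and $|x|\le3$.*

*(i) Smoothness. Near $\overline B_3\times\operatorname{conv}\mathcal A$, the function $Q_0$ is $C^2$ in $(x,a)$, and there is an $\mathbb R^d$-valued $g$ with $g,\nabla_ag$ continuous in $(x,a)$, such that*
$$\sup_{|x|\le3}\operatorname{Lip}(Q_\delta-Q_0-\delta^\top g)=o(|\delta|).$$

*(ii) Twist. Distinct nominal maximizers have distinct gradients $\nabla_xQ_0$. At each maximizer $a$, the $k\times m$ matrix $\nabla_a\nabla_xQ_0$ is injective on $\operatorname{Tan}(a)$.*

*(iii) Ties. The set of $x$ with $p(x,u)>0$ and at least three nominal maximizers is $\mathcal H^{k-1}$-null.*

*(iv) Envelope. A finite $\kappa(u)>0$ bounds $\Delta$, $|\nabla_xQ_0|$, and $\|\nabla_x^2Q_0\|$ over $\mathcal A$. For all $\delta$ in a fixed neighborhood of zero,*
$$\operatorname{Lip}(Q_\delta-Q_0)\le\kappa|\delta|,\qquad \int_{B_1}\max_a\{Q_\delta(x,u,a)-Q_\delta(x,u,a_0)\}\,dx\le\kappa|\delta|^2 .$$

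*(v) History law. Each $p(\cdot,u)$ is continuous on $\mathbb R^k$, $\int\kappa\|p\|_\infty\,d\nu<\infty$, and $\int\kappa\|p_\delta-p\|_\infty\,d\nu\to0$ as $\delta\to0$.*

For finite $\mathcal A$, twist says that tied action values cross transversally. It also holds for $Q_0=x^\top a+f(u,a)$, whatever the shape of $f$ or $\mathcal A$.

The envelope serves to integrate over $u$. If $u$ ranges over a compact metric space and $Q$ and its $(\delta,x,a)$-derivatives through order two are jointly continuous, then (i) holds and (ii) implies (iv) with constant $\kappa$ (Appendix A.1). Condition (v) prescribes no rate of convergence.

## 3 Debt–Motion Geometry on the Response Measure

Twist forces $a_0(\cdot,s)$ to have locally bounded variation (Lemma 8). Write its distributional derivative as $Da_0=N\sigma_s$, where $\sigma_s=|Da_0(\cdot,s)|$ and $N$ is $m\times k$. The *response measure* is
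$$\mathbb M(dx,du)=p(x,u)\,\sigma_{S(u)}(dx)\,\nu(du).$$

At $\mathbb M$-almost every history the maximizers are $a^-,a^+$, possibly equal (Lemma 9). There, let $\widehat\nabla f$ be the average of the Jacobian $\nabla_af(x,u,\cdot)$ over the segment $[a^-,a^+]$. Set
$$H=\widehat\nabla(\nabla_xQ_0)\,N,\qquad G=(\widehat\nabla g\,N)^\top .$$

Disintegrate $\nu=\int\nu_s\,\bar\nu(ds)$ along $S$, and write $\bar F(x,s)=\int F\,p\,d\nu_s$. With $\dagger$ denoting the pseudoinverse, the raw and encoded displacements are
$$J=H^\dagger G,\qquad L_\phi=\bar H^\dagger\bar G.$$
Define
$$\Omega=\tfrac12\!\int J^\top HJ\,d\mathbb M,\qquad \Lambda_\phi=\tfrac12\!\int L_\phi^\top HL_\phi\,d\mathbb M,\qquad \Gamma_\phi=\tfrac12\!\int (J-L_\phi)^\top H(J-L_\phi)\,d\mathbb M. \tag{1}$$

**Theorem 2 (Conservation for arbitrary action sets).** *Under Assumption 1, $H$ is symmetric and positive semidefinite $\mathbb M$-almost everywhere, and the matrices in (1) are finite. Uniformly over directions,*
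$$\alpha_\phi(\delta)=\delta^\top\Gamma_\phi\delta+o(|\delta|^2),\qquad V^\star_{\delta,\phi}-V_\delta^{\pi_0}=\delta^\top\Lambda_\phi\delta+o(|\delta|^2),\qquad \Omega=\Gamma_\phi+\Lambda_\phi .$$
*If two codes both encode $a_0$ and $S_1$ is a function of $S_2$, then*
$$\Gamma_1-\Gamma_2=\Lambda_2-\Lambda_1=\tfrac12\int(L_2-L_1)^\top H(L_2-L_1)\,d\mathbb M\succeq0. \tag{2}$$

In the concave setting, one expansion can be applied first to $Q$ and then to $\mathbb E[Q\mid C]$. That route is unavailable here, because $\mathbb E[Q\mid C]$ need not even be differentiable in $x$. Appendix A instead takes limits of near-optimal encoded policies. It shows that a single displacement field describes the limit for all histories that the code merges.

**Proposition 3 (Concave and finite actions).**

*(a) Let $W$ be any standard Borel history with a fixed law, $C$ any code, and $\mathcal A$ convex. Suppose $Q$ is $C^2$ near $\{|\delta|\le\delta_0\}\times\mathcal A$, and $Q_0$ is $\mu$-strongly concave with an interior encoded maximizer. Suppose also that*
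$$K_1=\sup_a\|\nabla_a^2Q_0\|\in L^1,\qquad K_2=\sup_{\delta,a}\|\nabla_a\nabla_\delta Q_\delta\|\in L^2.$$
*Then the problem has the same three values as one satisfying Assumption 1. The matrices (1) are those obtained by taking $\mathbb M$ to be the law of $W$, with $H=-\nabla_a^2Q$ and $G=\nabla_a\nabla_\delta Q$ at $(0,a_0)$.*

*(b) Let $\mathcal A$ be finite and let Assumption 1 hold. Let $\Sigma_{ab}(u)$ be the set where exactly $a$ and $b$ are optimal. Put $w_{ab}=|\nabla_xQ_0(a)-\nabla_xQ_0(b)|$ and $g_{ab}=g(a)-g(b)$. Then*
$$\Gamma_\phi=\frac12\sum_{\{a,b\}}\int\!\!\int_{\Sigma_{ab}(u)}w_{ab}\Big(\frac{g_{ab}}{w_{ab}}-\frac{\bar g_{ab}}{\bar w_{ab}}\Big)^{\otimes2}p\;d\mathcal H^{k-1}\,d\nu .$$

Part (a) needs no density. Its matrices are those of Anonymous (2027), and their Assumption 6, which requires three derivatives and a sixth moment, implies its hypotheses.

Part (b) covers their binary example $a(X+\delta U)$ with $X,U$ uniform on $[-1,1]$. The density can be made continuous by rearranging mass in $1/2<|x|<1$, where small shifts change no decision. Then $w=2$, $g_{ab}=2U$, and $p(0)=1/2$, which gives $\Gamma_\phi=1/6$.

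Ties cannot be left unrestricted. For $\mathcal A=\{-1,0,1\}$ and $Q_\delta=xa+\delta(1-a^2)$, the gain from adapting is $p(0)\delta_+^2+o(\delta^2)$, which is not a quadratic form when $p(0)>0$. Every violation of (iii) produces such an asymmetry.

**Theorem 4 (The tie condition is exact).** *Let $U$ be constant, let $p_\delta=p$ be continuous, and let $Q_0$ be $C^2$ and satisfy twist. The following are equivalent.*

1. *Assumption 1(iii) holds.*
2. *For every smooth scalar $g$, the family $Q_\delta=Q_0+\delta g$ satisfies $V^\star_\delta-V_\delta^{\pi_0}=\Omega_g\delta^2+o(\delta^2)$ for some number $\Omega_g$.*

## 4 Sequential Control and Deployment Evidence

### 4.1 Finite horizons without an encoded Bellman equation

Consider a controlled Markov state $W_h=(X_h,U_h)$, $h=1,\dots,T$, with bounded rewards and raw optimal action values $Q^\star_{\delta,h}$. An encoded policy chooses its stage-$h$ action from $C_h=(X_h,S_h(U_h))$ and private randomness. The codes need not be Markov or remember earlier codes. The three values now denote expected total rewards.

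**Assumption 5 (Continuous transitions).** *Given $(W_h,A_h)=(w,a)$, the next state has law*
$$P_{\delta,h}(x',u'\mid w,a)\,dx'\,\lambda_h(du'\mid w).$$
*Here $\lambda_h$ is a probability kernel. The density $P_{\delta,h}$ is uniformly bounded, vanishes for $|x'|\ge1$, and is continuous in $(\delta,x',a)$. The initial law has the same form without conditioning.*

*Each code is nominally sufficient for $Q^\star_{0,h}$. Each $Q^\star_{\delta,h}$ satisfies Assumption 1(i)–(iv), with constant $\kappa$ and with $p$ the nominal occupancy density.*

The kernel $\lambda_h$ may copy $w$ into $u'$, so the state may contain all past observations.

**Theorem 6 (Stagewise conservation).** *Under Assumption 5, let $\Omega_h,\Gamma_h,\Lambda_h$ be the matrices (1) for $Q^\star_{\delta,h}$ under the nominal occupancy. Then $\Omega_h=\Gamma_h+\Lambda_h$, and*
$$\alpha_\phi(\delta)=\sum_h\delta^\top\Gamma_h\delta+o(|\delta|^2),\qquad V^\star_{\delta,\phi}-V^{\pi_0}_\delta=\sum_h\delta^\top\Lambda_h\delta+o(|\delta|^2).$$

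The finite-horizon theorem of Anonymous (2027, Theorem 10) assumes a smooth, strongly concave *encoded* Bellman objective. It also assumes identities between that objective's derivatives and the raw ones, and stability of the occupancies of optimal policies. Theorem 6 assumes nothing about the encoded optimum.

Some continuity of transitions is needed, because actions can carry messages (Witsenhausen, 1968). Let $Z$ be a fair sign, $\mathcal A=[-1,1]$, $C_1=Z$, and $C_2=A_1$, with rewards $-a_1^2/2$ and $-(a_2-\delta Z)^2/2$. The stagewise formula gives $\Gamma_1+\Gamma_2=1/2$. Yet the action $a_1=\epsilon Z$ transmits $Z$ at cost $\epsilon^2/2$, so the debt is zero.

### 4.2 Evidence-resolved value

The evidence identity of Anonymous (2027, Proposition 4) was proved for quadratic rewards. It holds to second order throughout the present class.

**Corollary 7 (Local value of evidence).** *Let Assumption 1 hold with $p_\delta=p$. Let $\delta=t\vartheta$ with $|\vartheta|\le1$, and let $(\vartheta,Y)$ be independent of $W$. Put $m(Y)=\mathbb E[\vartheta\mid Y]$, $\Sigma=\mathbb E[\vartheta\vartheta^\top]$, and $R_Y=\mathbb E[m(Y)m(Y)^\top]$. Relative to the raw optimum that knows $\vartheta$, the best rule based on $(C,Y)$ has expected regret*
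$$t^2\{\operatorname{tr}(\Omega\Sigma)-\operatorname{tr}(\Lambda_\phi R_Y)\}+o(t^2).$$

## 5 Related Work and Discussion

The debt–motion decomposition, its weighted projection, and its refinement identity are due to Anonymous (2027). Expansions of optimal values around stable optimizers are classical (Bonnans and Shapiro, 2000). De Lara and Gossner (2020) relate the order of the value of information to the geometry of the action set.

For finitely many actions, surface-integral derivatives are well established (Kim and Pollard, 1990; Kitagawa et al., 2019; Feng et al., 2024; Chen et al., 2025). Proposition 3(b) is a conditional-variance form of such formulas. Taking measure-valued limits of policy difference quotients is an idea from bang-bang control (Christof and Wachsmuth, 2018; Wachsmuth and Wachsmuth, 2022), where the explicit formulas concern regular switching surfaces.

Our twist condition adapts the standard one in optimal transport (Ma et al., 2005). Recent second-variation formulas there work with regular potentials (Caja-Lopez et al., 2026; Peyré et al., 2026). The averaged Jacobian comes from the chain rule of Vol'pert (1967), and inequality (3) below is an incentive-compatibility inequality of the kind used by Rochet (1987). What we add is the projection law for a lossy code with no regularity assumed of the optimal policy, its exact tie condition, and its sequential form.

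The results have three limits. First, the remainder is $o(|\delta|^2)$, and Appendix B.3 shows that no rate follows from Assumption 1. The cubic remainder of Anonymous (2027) remains available under their stronger hypotheses. Second, outside the concave case, the code must retain the coordinates $X$ that supply twist. Third, Theorem 6 does not cover noiseless continuous-action dynamics, some of which their Theorem 10 permits.

## Appendix Guide

Appendix A proves Theorem 2. Appendix B treats the special cases and sharpness. Appendix C proves the sequential and evidence results.

Convergence of measures is tested against continuous compactly supported functions. Borel maximizers exist by the measurable maximum theorem, and differentiation of measures gives a jointly Borel version of $N$. We use four standard facts.

- **(F1)** A maximum $v=\max_aq(\cdot,a)$ over a compact set, with $q$ of class $C^2$, is locally semiconvex. It is differentiable at $x$ exactly when all maximizers share the same $\nabla_xq$, which then equals $\nabla v(x)$ (Danskin's theorem).
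- **(F2)** For semiconvex $v$, $\nabla v$ is locally BV (Evans and Gariepy, 1992, §6.3). The nondifferentiability set is covered by countably many Lipschitz graphs of dimension $k-1$ (Zajíček, 1979).
- **(F3)** For such $v$, $|D^2v|$ vanishes on $\mathcal H^{k-1}$-null sets. It also vanishes on $\mathcal H^{k-1}$-$\sigma$-finite Borel sets of differentiability points, since $\nabla v$ is approximately continuous there (Ambrosio et al., 2000, Lemma 3.76).
- **(F4)** At $\mathcal H^{k-1}$-almost every point, a BV map has either an approximate limit or a two-valued approximate jump (Ambrosio et al., 2000, Theorem 3.78).

## A Debt–Motion Geometry without Concavity

### A.1 Comparison with neighboring states

In A.1 and A.2 we fix $u$ and suppress it. Write $q=Q_0$, $y=\nabla_xq$, and $v=\max_aq$, and let $\mathbf e_i$ be the coordinate vectors. For $x\in B_2$, $|\xi|\le1$, and $0<\tau\le1$, define
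$$E_\xi(x)=\Delta(x+\xi,a_0(x)),\qquad \Xi_\tau=\kappa\tau^2+\sum_{i=1}^k(E_{\tau\mathbf e_i}+E_{-\tau\mathbf e_i}),$$
$$\mathsf H=D^2v-\nabla_x^2q(x,a_0(x))\,dx,\qquad \rho=\kappa\,dx+\operatorname{tr}\mathsf H .$$
Let $\omega\le2\kappa$ be a modulus of continuity of $\nabla_x^2q$ in $a$, uniform over $\overline B_3$.

**Lemma 8 (Gaps control action changes).** *The following hold on $B_2$ and do not require Assumption 1(iii).*

*(a) As $t\downarrow0$, both $t^{-2}E_{t\xi}\,dx$ and $t^{-2}\Delta(x,a_0(x+t\xi))\,dx$ converge to $\frac12\xi^\top\mathsf H\xi$, for every $\xi\in\mathbb R^k$. Hence $\mathsf H\succeq0$ and $\tau^{-2}\Xi_\tau\,dx\to\rho$. Also $\int_{B_{3/2}}E_\xi\,dx\le c_k\kappa|\xi|^2$ for $|\xi|\le1$.*

*(b) For all $a\in\mathcal A$ and $|\xi|\le1$,*
$$\xi^\top\{y(x,a)-y(x,a_0(x))\}\le\Delta(x,a)+E_\xi(x)+\tfrac12|\xi|^2\omega(|a-a_0(x)|). \tag{3}$$

*(c) There is $c_0<\infty$ such that*
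$$\tau|a-a_0(x)|\le c_0\{\Delta(x,a)+\Xi_\tau(x)\}. \tag{4}$$
*Consequently $a_0$ is locally BV.*

*Proof.* (a) By (F1), for almost every $x$,
$$E_\xi(x)=\{v(x+\xi)-v(x)-\xi^\top\nabla v(x)\}-\tfrac12\xi^\top\nabla_x^2q(x,a_0(x))\xi+o(|\xi|^2).$$
The error is uniform, and the last two terms together have size at most $\kappa|\xi|^2/2$. For $\chi\in C_c^\infty(B_2)$, the integral of $\chi$ against the braces equals
$$\int(v(x)-v(0))\{\chi(x-\xi)-\chi(x)+\xi^\top\nabla\chi(x)\}\,dx .$$
Expanding $\chi$ gives the first limit in distributions. It is a limit of measures because $E_\xi\ge0$. Taking $\chi\ge0$ equal to one on $B_{3/2}$, and using $|v-v(0)|\le3\kappa$, gives the integral bound. The second limit follows from $\Delta(x,a_0(x+\xi))=E_{-\xi}(x+\xi)$.

(b) We have $q(x+\xi,a)-q(x+\xi,a_0(x))\le E_\xi(x)$. Expand the left side in $\xi$. Its Hessian has norm at most $\omega(|a-a_0(x)|)$.

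(c) There is $\mu>0$ such that, for $|x|\le3$, every maximizer $a'$ at $x$, and every $a$,
$$\mu|a-a'|\le|y(x,a)-y(x,a')|+\Delta(x,a). \tag{5}$$
Otherwise take $(x_j,a_j,a_j')$, with $a_j\ne a'_j$, for which the right side is $o(|a_j-a_j'|)$, and pass to a convergent subsequence. Both limiting actions are optimal and have the same $y$, so they coincide by twist. A limit of $(a_j-a_j')/|a_j-a_j'|$ is then a unit vector of $\operatorname{Tan}(a)$ annihilated by $\nabla_ay$. This contradicts twist.

Taking $\xi=\pm\tau\mathbf e_i$ in (3) gives $\tau|y(x,a)-y(x,a_0)|\le\sqrt k(\Delta+\Xi_\tau)$. With (5), this proves (4) with $c_0=2\sqrt k/\mu$. Finally take $a=a_0(x+\tau\mathbf e_i)$ in (4). By (a), the difference quotients of $a_0$ are locally bounded in $L^1$, so $a_0$ is locally BV. □

This also proves the claim about compact models in Section 2. Letting $u$ vary in the proof of (5) makes $c_0$ uniform. Let a constant $K$ satisfy all bounds in (iv) except the integral bound, which the lemma does not use. Then (4) with $\tau=c_0K|\delta|$ bounds the gain at $x$ by $\Xi_\tau(x)$. Its integral is $O(|\delta|^2)$ uniformly in $u$.

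### A.2 Near-optimal policies are displacements

Let $O=\{x:p(x,u)>0\}$, which is open, and write $\sigma=\sigma_{S(u)}$.

**Lemma 9 (Tangent policies).** *The following hold on $O$.*

*(a) At $\sigma$-almost every point there are at most two maximizers, and $\ker H=\ker N\subset\ker G^\top$. Moreover $\mathsf H=H\sigma$, and for every $\xi$,*
$$t^{-1}\{g(x,a_0(x+t\xi))-g(x,a_0(x))\}\,dx\to G^\top\xi\,\sigma .$$

*(b) Let $t_n\downarrow0$, and let $\pi_n:O\to\mathcal A$ be such that the measures $\varepsilon_n=t_n^{-2}\Delta(x,\pi_n(x))\,dx$ are locally bounded. Along a subsequence, for some Borel $\zeta:O\to\mathbb R^k$,*
$$\frac{\pi_n-a_0}{t_n}\,dx\to N\zeta\,\sigma,\qquad \frac{g(x,\pi_n)-g(x,a_0)}{t_n}\,dx\to G^\top\zeta\,\sigma,\qquad \varepsilon_n\to\varepsilon\ge\tfrac12\zeta^\top H\zeta\,\sigma .$$

*Proof.* Start with a sequence as in (b).

*Step 1: a limit of action changes.* Let $\theta_n$ be the image of $t_n^{-1}|\pi_n-a_0|\,dx$ under
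$$x\mapsto(x,a,b,\gamma)=\Big(x,\ a_0(x),\ \pi_n(x),\ \frac{\pi_n(x)-a_0(x)}{|\pi_n(x)-a_0(x)|}\Big).$$
By (4) with $\tau=t_n$, these measures are locally bounded. Pass to a subsequence with $\theta_n\to\theta$ and $\varepsilon_n\to\varepsilon$.

On compact sets, the $\theta_n$-integral of $\Delta(x,a)+\Delta(x,b)$ is $O(t_n)$. Thus $a$ and $b$ are both optimal at $x$, $\theta$-almost everywhere. On the support of $\theta$ we also have $\gamma=(b-a)/|b-a|$ if $a\ne b$, and $\gamma\in\operatorname{Tan}(a)$ if $a=b$.

*Step 2: localization in the action.* Let $\mathcal B\subset\mathbb R^m$ be a closed ball meeting $\mathcal A$. Restrict the actions to $\mathcal A\cap\mathcal B$, and choose a maximizer that equals $a_0$ wherever $a_0\in\mathcal B$. Parts (a) and (b) of Lemma 8 do not use twist, so they apply to this problem, with objects $v^{\mathcal B},\Xi^{\mathcal B}_\tau,\rho^{\mathcal B}$.

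If $a_0(x)$ and $b$ lie in $\mathcal B$, the restricted gap of $b$ equals $\Delta(x,b)$, and (5) still applies. Hence (4) holds for this pair with $\Xi_\tau^{\mathcal B}$ in place of $\Xi_\tau$. Take $\tau=\lambda t_n$ and use lower semicontinuity of mass on open sets. The $x$-marginal of $\theta$ restricted to $\{a,b\in\operatorname{int}\mathcal B\}$ is then at most
$$c_0(\lambda^{-1}\varepsilon+\lambda\rho^{\mathcal B})\qquad\text{for every }\lambda>0.$$
Letting $\lambda\to\infty$ shows that this marginal vanishes on $\rho^{\mathcal B}$-null sets.

With $\operatorname{int}\mathcal B\supset\mathcal A$, the full marginal is absolutely continuous with respect to $\rho$. By Assumption 1(iii) and (F3), neither measure charges the points with three or more maximizers.

The set $Z$ of points with exactly two maximizers is $\mathcal H^{k-1}$-$\sigma$-finite, by twist, (F1), and (F2). Consider the part of $Z$ where exactly one maximizer lies in $\mathcal B$. There $v^{\mathcal B}$ is differentiable, so this part is $\rho^{\mathcal B}$-null by (F3). Ranging over rational balls gives $\theta\{x\in Z,\ a=b\}=0$.

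We conclude that, $\theta$-almost everywhere, $\{a,b\}$ is the entire set $\{a^-,a^+\}$ of maximizers at $x$.

*Step 3: a chain rule.* Let $z$ be the $x$-marginal of the vector measure $\gamma\theta$. Suppose $f$ and $\nabla_af$ are continuous. Write $f(x,b)-f(x,a)$ as an integral along $[a,b]$ and use Step 2. This gives
$$t_n^{-1}\{f(x,\pi_n)-f(x,a_0)\}\,dx\to\widehat\nabla f\,z . \tag{6}$$

Put $\mathcal T(x)=\operatorname{Tan}(a^+)$ if $a^+=a^-$, and $\mathcal T(x)=\mathbb R(a^+-a^-)$ otherwise. Then $z\ll\rho$, and its density lies in the linear space $\mathcal T(x)$. By twist, $\widehat\nabla y$ is injective on $\mathcal T(x)$. In the second case this is because $\widehat\nabla y\,(a^+-a^-)=y(x,a^+)-y(x,a^-)\ne0$.

*Step 4: translations.* By Lemma 8(a), Steps 1–3 apply to $\pi_n=a_0(\cdot+t_n\xi)$. Taking $f=a$ in (6) identifies $z=Da_0\,\xi$, whatever the subsequence. Thus $\sigma\ll\rho$, the range of $N$ lies in $\mathcal T$, and the limit in (a) holds. Injectivity gives $\ker H=\ker N$, and $\ker N\subset\ker G^\top$ by definition.

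With $a_t=a_0(x+t\xi)$, for almost every $x$,
$$y(x,a_t)-y(x,a_0)=\{\nabla v(x+t\xi)-\nabla v(x)\}-\{y(x+t\xi,a_t)-y(x,a_t)\}.$$
Divide by $t$. Since $a_t\to a_0$ in measure, the right side tends to $\mathsf H\xi$ in distributions. By (6), the left side tends to $H\xi\,\sigma$. This proves (a).

*Step 5: the cost of a tangent.* Return to the sequence in (b). Apply (3) with displacement $t_n\xi$ and action $\pi_n$, and divide by $t_n^2$. The term containing $\omega$ vanishes in the limit, since $\pi_n\to a_0$ locally in measure. By (6),
$$\xi^\top\widehat\nabla y\,z-\tfrac12\xi^\top\mathsf H\xi\le\varepsilon .$$
Let $z',N',H',\varepsilon'$ be the $\rho$-densities of $z$, $Da_0$, $\mathsf H$, and the absolutely continuous part of $\varepsilon$. Using rational $\xi$, we find that $\rho$-almost everywhere
$$\sup_\xi\{\xi^\top\widehat\nabla y\,z'-\tfrac12\xi^\top H'\xi\}\le\varepsilon'<\infty .$$
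The matrix $H'$ is symmetric and positive semidefinite. Finiteness therefore forces $\widehat\nabla y\,z'=H'\zeta$ with $\zeta=(H')^\dagger\widehat\nabla y\,z'$, and the supremum equals $\frac12\zeta^\top H'\zeta$. Since $H'=\widehat\nabla y\,N'$, injectivity on $\mathcal T$ gives $z'=N'\zeta$. Thus $z=N\zeta\sigma$, and (6) completes the proof. □

### A.3 Proof of Theorem 2

Take $\delta_n=t_ne_n$ with $t_n\downarrow0$ and unit vectors $e_n\to e$. It suffices to prove the limits along a subsequence of any such sequence. Write $p_n=p_{\delta_n}$. By (v), we may assume that $\kappa\Pi\in L^1(\nu)$, where
$$\Pi(u)=\|p\|_\infty+\sum_n\|p_n-p\|_\infty .$$
In particular, $\|p_n-p\|_\infty\to0$ for almost every $u$.

Define $A_n(x,u,a)=t_n^{-2}\{Q_{\delta_n}(x,u,a)-Q_{\delta_n}(x,u,a_0)\}$. For fixed $u$, uniformly in $(x,a)$,
$$A_n=-\frac{\Delta}{t_n^2}+e^\top\frac{g(a)-g(a_0)}{t_n}+o(1)\frac{|a-a_0|}{t_n}. \tag{7}$$
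The motion divided by $t_n^2$ equals $\int M_n\,d\bar\nu$, where
$$M_n(s)=\int\max_a\int A_np_n\,d\nu_s\,dx,\qquad 0\le M_n(s)\le\int\kappa\Pi\,d\nu_s .$$
Fix $s$ for which this bound is finite. We claim that
$$M_n(s)\to M(s):=\tfrac12\int e^\top\bar G^\top\bar H^\dagger\bar Ge\,d\sigma_s . \tag{8}$$

*Lower bound.* Fix $\xi$ and let $A_n^\xi=A_n(x,u,a_0(x+t_n\xi))$. When $t_n|\xi|<1/2$, Lemma 8(a) and (iv) give
$$\int_{B_1}|A_n^\xi|\,dx\le\kappa(u)\{c_k|\xi|^2+|\xi|\sigma_s(B_{3/2})\}.$$
Each component of $g$ is $\kappa$-Lipschitz in $a$. The same estimates and Lemma 9(a) therefore give $\int_{O_u}(\|H\|+\|G\|)\,d\sigma_s\le C_s\kappa(u)$, where $O_u=\{p(\cdot,u)>0\}$. Thus $\bar H$ and $\bar G$ are $\sigma_s$-integrable.

If $\psi$ is bounded and continuous, then $\psi p(\cdot,u)$ is a uniform limit of functions in $C_c(O_u)$. Equation (7), Lemmas 8(a) and 9(a), and dominated convergence in $u$ yield
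$$\iint\psi A_n^\xi p_n\,d\nu_s\,dx\to\int\psi F_\xi\,d\sigma_s,\qquad F_\xi=\xi^\top\bar Ge-\tfrac12\xi^\top\bar H\xi .$$

A maximum dominates every convex combination. Hence $\liminf M_n(s)\ge\sum_j\int\psi_jF_{\xi_j}\,d\sigma_s$ for any finite list $(\xi_j)$ and continuous partition of unity $(\psi_j)$. Approximating Borel partitions replaces the right side by $\int\max_jF_{\xi_j}\,d\sigma_s$. Let the list start at $\xi_1=0$ and increase to a dense set. Monotone convergence gives $\liminf M_n(s)\ge\int\sup_\xi F_\xi\,d\sigma_s$.

Since $H\succeq0$ and $\ker H\subset\ker G^\top$, Fubini's theorem gives $\ker\bar H\subset\ker\bar G^\top$ almost everywhere. Consequently
$$HJ=G,\qquad\bar HL_\phi=\bar G, \tag{9}$$
and $\int\sup_\xi F_\xi\,d\sigma_s=M(s)$. This proves the lower bound. Applying it with a point mass at $u$ in place of $\nu_s$ also gives
$$\tfrac12\int e^\top G^\top H^\dagger Ge\;p\,d\sigma_s\le\kappa(u)\Pi(u). \tag{10}$$

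*Upper bound.* Let $\pi_n(x)$ attain the maximum in $M_n(s)$, and put $I_n(u)=\int A_n(x,u,\pi_n)p_n\,dx$. Pass to a subsequence realizing $\limsup M_n(s)$.

Choose a countable family $\mathcal D\subset C_c(B_1)$ whose members supported in any given open set determine Radon measures on that set. By a diagonal argument, we may assume that $t_n^{-1}\int\psi(\pi_n-a_0)\,dx$ converges in $[-\infty,\infty]^m$ for every $\psi\in\mathcal D$.

Call $u$ *active* if $\Pi(u)<\infty$ and $\limsup I_n(u)>-\infty$. For an active $u$, take a further subsequence, depending on $u$, that realizes this limit superior. By (iv) and (4) with $\tau_n=2c_0\kappa t_n$,
$$A_n\le\tfrac12t_n^{-2}(\Xi_{\tau_n}-\Delta).$$
Thus $t_n^{-2}\int\Delta(x,u,\pi_n)p_n\,dx$ is bounded. Since $p_n\to p$ uniformly, Lemma 9(b) applies on $O_u$ and supplies a field $\zeta_u$.

The measures $N\zeta_u\sigma_s$ agree on overlaps $O_u\cap O_{u'}$, because their integrals against $\mathcal D$ were fixed before $u$ was chosen. They therefore define a single measure $z\ll\sigma_s$ on the union of these open sets. Put $\zeta=N^\dagger\,dz/d\sigma_s$ on the union and $\zeta=0$ elsewhere. On $O_u$ we have $\zeta-\zeta_u\in\ker N$. By Lemma 9(a), we may replace each $\zeta_u$ by $\zeta$, which does not depend on $u$.

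For $\eta>0$, let $\psi=(p(\cdot,u)-\eta)_+\in C_c(O_u)$. Eventually $0\le p_n-\psi\le2\eta$, so $I_n(u)\le\int\psi A_n(x,u,\pi_n)\,dx+2\eta\kappa$. Apply (7) and Lemma 9(b), noting that (4) controls the error term. Letting $\eta\downarrow0$ gives
$$\limsup_nI_n(u)\le\int(\zeta^\top Ge-\tfrac12\zeta^\top H\zeta)\,p\,d\sigma_s .$$
The positive part of the integrand is dominated by the integrand in (10). This justifies the limit in $\eta$ and the use of Fubini's theorem below. The inequality is trivial when $\limsup I_n(u)=-\infty$.

Since $I_n\le\kappa\Pi$, the reverse Fatou lemma now gives
$$\limsup_nM_n(s)\le\int(\zeta^\top\bar Ge-\tfrac12\zeta^\top\bar H\zeta)\,d\sigma_s\le M(s).$$
This proves (8).

*Conservation.* By dominated convergence in $s$, the normalized motion tends to $e^\top\Lambda_\phi e$, which is finite. The choice $S(u)=u$ gives $V^\star_\delta-V^{\pi_0}_\delta=\delta^\top\Omega\delta+o(|\delta|^2)$.

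Let $K$ be a code-measurable $k\times d$ field with $\int\operatorname{tr}(K^\top HK)\,d\mathbb M<\infty$. By Cauchy–Schwarz, Fubini's theorem, and (9),
$$\int K^\top H(J-L_\phi)\,d\mathbb M=0.$$
Taking $K=L_\phi$ gives $\Omega=\Gamma_\phi+\Lambda_\phi$, and subtraction gives the debt law. For nested codes, take $K=L_1$ in the identity for each code. Then $\int L_1^\top H(L_2-L_1)\,d\mathbb M=0$, which gives (2). □

## B Special Cases and Sharpness

### B.1 Proof of Proposition 3

(a) We relabel the actions using an auxiliary random variable. Let $X\in\mathbb R^m$ be independent of $W$, with a continuous density vanishing outside $B_1$. Take $U=W$ and $S=C$.

Fix a smooth $\chi$ supported in the unit ball and equal to one on the ball of radius $1/2$. Fix $0<\epsilon\le1/(8\|\nabla\chi\|_\infty)$. With $r(C)=\frac12\min\{1,\operatorname{dist}(a_0,\partial\mathcal A)\}$, define
$$\Phi_x(b)=b-\epsilon r\,\chi\big((b-a_0)/r\big)\,x,\qquad \widetilde Q_\delta(x,W,b)=Q_\delta(W,\Phi_x(b)).$$
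For $|x|<4$, the map $\Phi_x$ differs from the identity by a $\frac12$-Lipschitz map supported inside $\mathcal A$. It is therefore a bijection of $\mathcal A$ determined by the code, and all three values are unchanged.

Put $\beta=\epsilon r$. The new maximizer is unique and equals $a_0+\beta x$. Near it, $\widetilde Q_\delta=Q_\delta(W,b-\beta x)$. Write $H_\circ=-\nabla_a^2Q$ and $G_\circ=\nabla_a\nabla_\delta Q$ at $(0,a_0)$. The twist matrix is $\beta H_\circ$, which is invertible. Thus (i)–(iii) hold.

Strong concavity bounds the gain by $K_2^2|\delta|^2/(2\mu)$. Since also $\nabla_aQ_0(W,a_0)=0$, conditions (iv) and (v) hold with $\kappa=c(K_1+K_2+K_2^2/\mu)$, where $c$ depends only on $\chi$ and $\mathcal A$. Finally,
$$Da_0=\beta I\,dx,\qquad H\sigma=\beta^2H_\circ\,dx,\qquad G\sigma=\beta G_\circ\,dx .$$
Hence $J=\beta^{-1}H_\circ^{-1}G_\circ$ and $L_\phi=\beta^{-1}\mathbb E[H_\circ\mid C]^{-1}\mathbb E[G_\circ\mid C]$. The factors of $\beta$ cancel in (1).

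(b) Triple ties are $\mathbb M$-null, and $a_0$ is constant near any point with a unique maximizer. Near a point of $\Sigma_{ab}$, the implicit function theorem shows that $a_0$ jumps from $b$ to $a$ across a $C^2$ hypersurface. Its unit normal is $n=\nabla_x\{Q_0(a)-Q_0(b)\}/w_{ab}$. On this surface,
$$Da_0=(a-b)n^\top\mathcal H^{k-1},\qquad H\sigma=w_{ab}\,nn^\top\mathcal H^{k-1},\qquad G\sigma=n\,g_{ab}^\top\,\mathcal H^{k-1}.$$
The surface and its normal are determined by $a_0(\cdot,s)$. Thus $J=ng_{ab}^\top/w_{ab}$ and $L_\phi=n\bar g_{ab}^\top/\bar w_{ab}$. Substitution in (1) gives the formula. □

### B.2 Proof of Theorem 4

Theorem 2 and the remark after Lemma 8 show that statement 1 implies statement 2. Suppose statement 1 fails. We construct a shift whose gain differs at second order between the two signs of $\delta$.

By (F4), at $\mathcal H^{k-1}$-almost every triple tie, some maximizer differs from the one or two approximate values of $a_0$. That maximizer lies in a rational closed ball $\mathcal B$ for which $E=\{a_0\in2\mathcal B\}$ has density zero at the point. Here $2\mathcal B$ is the concentric ball of twice the radius.

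There are countably many such balls. By twist and (F2), the ties lie on countably many Lipschitz graphs. Egorov's theorem and inner regularity therefore give one ball $\mathcal B$ and a compact set $F\subset\{p>0\}$ with these properties:

- $F$ lies on a single Lipschitz graph and $\mathcal H^{k-1}(F)>0$.
- $\mathcal B$ contains a maximizer at every point of $F$.
- $E$ has density zero uniformly on $F$.

Let $F_r$ be the open $r$-neighborhood of $F$. Because $F$ lies on a Lipschitz graph, $|F_r|\ge cr$, and $F_r$ is covered by $O(r^{1-k})$ balls of radius $2r$ centered on $F$. Hence $|F_r\cap E|=o(r)$.

Take $g(x,a)=\chi(x)\beta(a)$, with smooth factors valued in $[0,1]$. Let $\beta=1$ on $\mathcal B$ and $\beta=0$ outside $2\mathcal B$. Let $\chi=1$ near $F$, with support in $F_\eta$. Write $\mathcal G(\delta)=V_\delta^\star-V_\delta^{\pi_0}$.

*Positive shifts.* Let $r=t/(4\kappa)$. At $x\in F_r\setminus E$, use an action in $\mathcal B$ that is optimal at a nearest point of $F$. Its nominal gap is at most $2\kappa r=t/2$, so for small $t$ it gains at least $t/2$. Therefore
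$$\liminf_{t\downarrow0}t^{-2}\mathcal G(t)\ge c_1>0,$$
with $c_1$ independent of $\eta$.

*Negative shifts.* At $\delta=-t$, the pointwise gain is at most $t$ and vanishes outside $E\cap F_\eta$. By (4) it is also at most $\Xi_\tau$, where $\tau=c_0\operatorname{Lip}(\beta)\,t$. The set $F_{2\tau}$ contributes at most $\|p\|_\infty t\,|F_{2\tau}\cap E|=o(t^2)$. Elsewhere we use
$$\Xi_\tau(x)\le(k+1)\kappa\tau^2+\sum_i\{v(x+\tau\mathbf e_i)+v(x-\tau\mathbf e_i)-2v(x)\}.$$
Each second difference is the convolution of $\partial_{ii}v$ with a positive measure of mass $\tau^2$ supported in $\overline B_\tau$. Integrating over $F_\eta\setminus F_{2\tau}$ gives
$$\limsup_{t\downarrow0}t^{-2}\mathcal G(-t)\le C\,(dx+|D^2v|)(F_{2\eta}\setminus F),$$
with $C$ independent of $\eta$. Since $F$ is compact, the right side tends to zero with $\eta$. For small $\eta$ it is below $c_1$, so statement 2 fails. □

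### B.3 Three examples

For the first two examples, let $\mathcal A=\{-1,1\}$, let $U$ be an independent hidden fair sign, and let $Q_\delta=a(f(x)+\delta u)$ with $p(0)>0$. Then
$$\alpha_\phi(\delta)=\int(|\delta|-|f(x)|)_+\,p(x)\,dx.$$

**Twist cannot be omitted.** For $f(x)=x^3$, the debt has order $|\delta|^{4/3}$.

**The remainder has no rate.** Let $f(x)=x$ and $p(x)=p(0)+w(|x|)$ near zero, where $w$ is any continuous increasing function with $w(0)=0$. Assumption 1 holds and $\Gamma_\phi=p(0)$. The remainder is at least $\delta^2w(|\delta|/2)/4$.

**Debt without a derivative or a switch.** By Minkowski's existence theorem, there is a planar convex body $\mathcal A$ whose surface area measure is atomless and singular. It is strictly convex. Let $v$ be its support function and let $Q_\delta=(x+\delta u\mathbf e_1)^\top a$, with $u$ an independent hidden fair sign and $p$ continuous and positive on $B_1$.

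The only tie is at $x=0$, so Assumption 1 holds. Away from the origin, $a_0=\nabla v$ is continuous. Its derivative vanishes almost everywhere, because $D^2v$ is singular. Nevertheless $H\sigma=D^2v$ and $G=uH\mathbf e_1$, so
$$\Gamma_\phi=\tfrac12\int p\,d(\partial_{11}v)>0.$$
A formula consisting of a volume term and a switching-surface term would give zero.

## C Sequential Control and Evidence

### C.1 Proof of Theorem 6

Conditioning on the private randomness shows that deterministic encoded policies suffice. Let $\Delta_{\delta,h}(w,a)=\max_bQ^\star_{\delta,h}(w,b)-Q^\star_{\delta,h}(w,a)$. Telescoping the raw Bellman equation gives
$$V_\delta^\star-V_\delta^\pi=\sum_hD_h,\qquad D_h=\mathbb E_\delta^\pi\,\Delta_{\delta,h}(W_h,A_h)\ge0. \tag{11}$$
By Assumption 1(iv),
$$|\Delta_{\delta,h}-\Delta_{0,h}|\le\kappa|\delta|\operatorname{diam}\mathcal A. \tag{12}$$

*Reference measures.* Let $\nu_1$ be the initial reference measure. Recursively set $m_h=\mathbf 1_{B_1}dx\otimes\nu_h$, and disintegrate
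$$m_h(dw)\lambda_h(du'\mid w)=\nu_{h+1}(du')\lambda_h^*(dw\mid u').$$
These finite measures depend on neither the policy nor the shift. Under a family of policies $\pi^\delta$, the occupancy densities with respect to $m_h$ satisfy
$$p_{\delta,h+1}(x',u')=\int P_{\delta,h}(x',u'\mid w,\pi_h^\delta(w))\,p_{\delta,h}(w)\,\lambda_h^*(dw\mid u'). \tag{13}$$
They are bounded and continuous in $x'$. Let $p_h$ be the density under $\pi_0$ at $\delta=0$.

*Small regret forces stable occupancy.* We claim that if $D_j\to0$ for every $j<h$, then
$$d_h:=\int\|p_{\delta,h}-p_h\|_\infty\,d\nu_h\to0.$$
For $h=1$ this follows from continuity and bounded convergence.

Suppose $d_h\to0$ and $D_h\to0$. By (12) and boundedness of the gap, $\int\Delta_{0,h}(w,\pi_h^\delta)\,p_h\,dm_h\to0$. Twist, (F1), and (F2) make the nominal maximizer unique almost everywhere. Since $\mathcal A$ is compact, $\pi_h^\delta\to a_{0,h}$ in probability under $p_hm_h$. From (13),
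$$d_{h+1}\le|B_1|\,(\sup P)\,d_h+\iint\big\|P_{\delta,h}(\cdot,u'\mid w,\pi_h^\delta)-P_{0,h}(\cdot,u'\mid w,a_{0,h})\big\|_\infty\,\lambda_h(du'\mid w)\,p_h\,dm_h .$$
The last term tends to zero by continuity and bounded convergence. This proves the claim.

Whenever $d_h\to0$, Assumption 1(v) holds at stage $h$. Theorem 2 then applies under the *actual* occupancy, and gives
$$\min_{\pi_h\text{ encoded}}\int\Delta_{\delta,h}(w,\pi_h)\,p_{\delta,h}\,dm_h=\delta^\top\Gamma_h\delta+o(|\delta|^2), \tag{14}$$
$$\int\Delta_{\delta,h}(w,a_{0,h})\,p_{\delta,h}\,dm_h=\delta^\top\Omega_h\delta+o(|\delta|^2). \tag{15}$$

*The nominal policy.* By (12), every $D_h$ tends to zero. Equations (11) and (15) give $V_\delta^\star-V_\delta^{\pi_0}=\sum_h\delta^\top\Omega_h\delta+o(|\delta|^2)$.

*Lower bound on debt.* Choose encoded policies within $|\delta|^3$ of $V^\star_{\delta,\phi}$. Their regret exceeds that of $\pi_0$ by at most $|\delta|^3$, so every $D_h$ tends to zero. By (14), $D_h\ge\delta^\top\Gamma_h\delta+o(|\delta|^2)$ at each stage.

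*Upper bound on debt.* Construct a policy forward in time. At stage $h$, choose a minimizer in (14) for the occupancy generated by the earlier choices. Its cost $D_h$ is at most that of $a_{0,h}$ under the same occupancy, so $D_h\to0$ by (12). The claim therefore applies at every stage, and $D_h=\delta^\top\Gamma_h\delta+o(|\delta|^2)$.

Summing in (11) proves the debt law. Subtracting it from the regret of $\pi_0$ proves the motion law. □

The relabeling in B.1 can be applied at each stage, since composition with $\Phi_x$ preserves continuity in the action. Theorem 6 therefore also covers Bellman functions as in Proposition 3(a), with bounded $K_1,K_2$, when the state has no coordinate $X_h$.

### C.2 Proof of Corollary 7

Condition on $Y$. The encoded controller faces the scalar family $Q'_t=\mathbb E[Q_{t\vartheta}\mid Y]$, which satisfies Assumption 1 with $g'=m(Y)^\top g$. The same $\kappa$ works, because a maximum of averages is at most the average of the maxima.

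For this family $G'=Gm(Y)$. By Theorem 2, the best encoded gain over $a_0$ is $t^2m(Y)^\top\Lambda_\phi m(Y)+o(t^2)$. The raw gain with $\vartheta$ revealed is $t^2\vartheta^\top\Omega\vartheta+o(t^2)$. Both lie between zero and $t^2\int\kappa\|p\|_\infty\,d\nu$. Take expectations by dominated convergence and subtract. □
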